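# Minimax rates for testing the rank of a high-dimensional spot covariance matrix under an adapted drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether the spot covariance matrix of a $d$-dimensional Itô semi-martingale has rank at most $r$, from $n$ equidistant increments, when both $r$ and $d$ may grow with $n$. Under both hypotheses, the covariance is deterministic and $\beta$-Hölder, its $r$th eigenvalue is bounded below, and the drift is adapted and Hölder in fourth moment. The regularity constants are known. For fixed constants and $r\sim n^\mu$ with $\mu\le\max\{1/2,\,4\beta/(4\beta+1)\}$, we determine the minimax detection rate up to constant factors, for every $d>r$. With a constant drift, the fixed-dimensional rate $n^{-2\beta}$ persists up to $r\sim n^{1/(4\beta+1)}$ when $\beta\ge1/4$, and no further. An adapted drift that is harmless in fixed dimension is amplified by the rank and can dominate the rate. A deterministic drift of the same regularity is not amplified. The optimal test uses windows with far fewer than $r$ increments, on which the $(r+1)$th empirical eigenvalue vanishes identically.

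**MSC2020 subject classifications:** 62G10, 62M07, 62H15, 62C20.

**Keywords:** rank test, signal detection rate, high dimension, adapted drift, high-frequency observations, minimax lower bound.

## 1 Introduction

We ask how weak an additional Brownian factor can be and still be detected when many factors are already present. The data are the values $X(i/n)$, $i=0,\dots,n$, of an $\mathbb R^d$-valued process
$$
\mathrm dX(t)=b(t)\,\mathrm dt+\sigma(t)\,\mathrm dW(t),\qquad t\in[0,1]. \tag{1.1}
$$
The null hypothesis states that $\Sigma(t)=\sigma(t)\sigma(t)^\top$ has rank at most $r$ at all times.

**Motivation and comparison to the literature.** Inference on the Brownian dimension goes back to Jacod, Lejay and Talay (2008) and Jacod and Podolskij (2013). Reiß and Winkelmann (2023) treat it as a signal detection problem. For $b=0$, fixed $d$, a $\beta$-Hölder covariance and a spectral gap $\underline\lambda$, they obtain the optimal rate $\underline\lambda^{-1}n^{-2\beta}$. Steck (2026) adds an adapted drift and re-centres the local covariance estimator. The resulting test has non-asymptotic level, but its guaranteed rates are slower. That paper also observes that its critical values increase with $d-r$, and suggests that high dimensions call for more structure on $\Sigma$.

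The last two papers average the $(r+1)$th empirical eigenvalue over blocks, and each block must contain more than $r$ increments. Eigenspaces rotate within a block, which produces a bias of order $(r/n)^{2\beta}$. For a market with many factors, it matters whether this loss is intrinsic. It also matters whether the drift limits every test or only particular ones. We answer both questions, and the answers turn out to be linked. Our model is an exact low-rank model, unlike the approximate factor models of Aït-Sahalia and Xiu (2017).

**Model.** As in Steck (2026), $\sigma$ is deterministic and $b$ is adapted and $\beta_b$-Hölder in $L^4$ with constant $L_b$. We require $\lambda_r(\Sigma(t))\ge\underline\lambda$, and that $\Sigma$ is $\beta$-Hölder with constant $L$. The Hölder condition may be taken in the Hilbert–Schmidt norm, or in the spectral norm if $r$ or $d-r$ is bounded. We assume neither sparsity nor an upper bound on the eigenvalues.

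**Estimator construction.** Past data provide an approximate factor space. We then estimate the residual variance in the regression of the remaining coordinates on the factors. For identically distributed data, this is possible with fewer observations than regressors (Dicker, 2014; Verzelen and Gassiat, 2018; Kong and Valiant, 2018). We localise those statistics in time. A cubic term on a coarser time scale corrects for the unknown, moving factor covariance. The use of a coarser scale for a higher-order term follows Kerkyacharian and Picard (1996) and Robins et al. (2008).

**Testing problem and statistical insight.** The signal is the time integral of the sum of the eigenvalues beyond the $r$th. Put
$$
\tau:=\underline\lambda^{-1/2}L\,(r/n)^{\beta},\qquad \rho:=L_b\,n^{-1/2-\beta_b},\qquad \gamma:=\frac{4\beta}{4\beta+1}.
$$
Here $\tau^2$ is the bias of the eigenvalue tests, and $\rho$ is the size of the drift in a normalised second difference of $X$. Windows of $m\le r$ increments reduce the bias to $\tau^2(m/r)^{2\beta}$. In exchange, they multiply both the sampling error $\tau^2n^{-1/2}$ and the drift error $\tau\rho$ by $(r/m)^{1/2}$. Balancing these terms gives
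$$
v_n:=\underbrace{\underline\lambda^{-1}L^2n^{-2\beta}}_{v^{(1)}}+\underbrace{\tau^2n^{-\gamma/2}}_{v^{(2)}}+\underbrace{\tau^{2-\gamma}\rho^{\gamma}}_{v^{(3)}}+\underbrace{\rho^2}_{v^{(4)}} . \tag{1.2}
$$

**Main contributions.** When $r/n$ and $\tau^2/\underline\lambda$ are small, we construct a test with detection rate $v_n+\tau^4/\underline\lambda$ and with constants free of $r$ and $d$. We also prove lower bounds for all four terms in (1.2), the third whenever it exceeds the first by a power of $n$. For fixed regularity constants and $r\sim n^\mu$ with $\mu\le\frac12\vee\gamma$, it follows that $v_n$ is the minimax rate.

The terms $v^{(2)}$ and $v^{(3)}$ are invisible in fixed dimension. The first produces a phase transition in the rank. The second comes from the ability of the drift to react to the Brownian motion. For example, if $\beta=1$, $\beta_b=1/2$ and $r\sim n^{\mu}$ with $\mu\le1/5$, the rate is $n^{-2}$ for deterministic drifts and $r^{6/5}n^{-2}$ for adapted ones.

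Unlike Reiß and Winkelmann (2023) and Steck (2026), we keep the Hölder and gap conditions on $\Sigma$ under the alternative. We do not determine the rate without a gap, or when $\tau^4/\underline\lambda$ dominates $v_n$.

**Organisation of the paper.** Section 2 states the main theorem, constructs the test and proves its level and power. Section 3 gives examples. Appendix A proves the block-wise estimates, Appendix B proves the lower bounds, and Appendix C contains Gaussian tools.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\rm HS}$ and $\langle\cdot,\cdot\rangle$ for the Hilbert–Schmidt norm and inner product, and $s_{\min}$ for the least singular value. Eigenvalues are in decreasing order, and $\operatorname{tr}_{>r}=\sum_{j>r}\lambda_j$. We set $x^{\otimes2}=xx^\top$ and $P^\perp=\mathrm{Id}-P$. The symbol $\operatorname{avg}$ denotes an arithmetic mean. Except in Corollary 2.4 and Section 3, constants in $\lesssim$ and $\sim$ are numerical unless a dependence is indicated.

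## 2 The testing problem

Let $1\le r<d$. In (1.1), $W$ is a Brownian motion with respect to a filtration $(\mathcal F_t)$, and $b$ is progressively measurable with $\mathbb E\int_0^1\|b(t)\|\,\mathrm dt<\infty$. The filtered space may vary with the model.

### 2.1 The hypotheses and the minimax rate

Let $q=r\wedge(d-r)$, and let $\|A\|_{(q)}$ be the Euclidean norm of the $q$ largest singular values of $A$. Then $\|A\|\le\|A\|_{(q)}\le\sqrt q\|A\|\wedge\|A\|_{\rm HS}$. If $P,P'$ are orthogonal projections of rank $r$, the matrix $P^\perp AP'$ has rank at most $q$. Hence
$$
\|P^\perp AP'\|_{\rm HS}\le\|A\|_{(q)}. \tag{2.1}
$$

**Definition 2.1.** Let $\beta,\beta_b\in(0,1]$, $L,\underline\lambda>0$, $L_b\ge0$ and $\hbar\in(0,1/4]$. The class $\mathcal M$ consists of all models (1.1) with deterministic $\sigma$ such that, for all $s,t$,
$$
\|\Sigma(t)-\Sigma(s)\|_{(q)}\le L|t-s|^\beta,\qquad\lambda_r(\Sigma(t))\ge\underline\lambda,\qquad \mathbb E\big[\|b(t)-b(s)\|^4\big]^{1/4}\le L_b|t-s|^{\beta_b}.
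$$
The hypotheses are the subclasses
$$
\mathcal H_0:\ \sup_t\operatorname{rank}\Sigma(t)\le r,\qquad\qquad \mathcal H_1(v):\ \int_\hbar^{1-\hbar}\operatorname{tr}_{>r}\Sigma(t)\,\mathrm dt\ge v .
$$
For $\alpha\in(0,1/2)$, let $v_n^*$ be the infimum of all $v$ for which some test has both error probabilities at most $\alpha$, uniformly over $\mathcal H_0$ and $\mathcal H_1(v)$.

**Assumption 2.2.** We have $r\le c_0\hbar n$ and $\tau^2\le c_0\underline\lambda$, where $c_0>0$ is a sufficiently small numerical constant.

**Theorem 2.3.** *Grant Assumption 2.2 and put $\bar v_n:=v_n+\tau^4/\underline\lambda$.*

1. *We have $v_n^*\le C\bar v_n$, where $C$ depends only on $\alpha$.*
2. *For each $a>0$ there are $c>0$ and $n_0$, depending only on $\alpha$ and $a$, such that for $n\ge n_0$*
$$
v_n^*\ge c\Big(v^{(1)}+v^{(2)}+v^{(3)}\mathbf 1\{v^{(3)}\ge n^av^{(1)}\}+v^{(4)}\Big).
$$
3. *If $\mathcal M$ is restricted to deterministic drifts, Part 1 holds with $v^{(3)}$ deleted from $\bar v_n$.*

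The models used for Part 2 are Hölder in the Hilbert–Schmidt norm. The theorem therefore also holds with that norm in Definition 2.1.

**Corollary 2.4.** *Fix $\alpha$ and the constants in Definition 2.1. Let $r\sim n^\mu$ with $0\le\mu\le\frac12\vee\gamma$. Then $v_n^*\sim v_n$ as $n\to\infty$, uniformly in $d>r$.*

*Proof.* We have $\tau^4\lesssim v^{(1)}$ if $\mu\le1/2$, and $\tau^4\lesssim v^{(2)}$ if $\mu\le\gamma$. The ratio $v^{(3)}/v^{(1)}$ is zero or has the order of a power of $n$. It is therefore bounded, or eventually exceeds $n^a$ for some $a>0$. ∎

Dividing $X$ by $\underline\lambda^{1/2}$, we take $\underline\lambda=1$ in the construction below and in all proofs.

### 2.2 The test

For $1\le i\le n/2$, let $J_i=[(2i-2)/n,2i/n]$ and
$$
x_i:=\sqrt{n/2}\,\Big(X\big(\tfrac{2i}n\big)-2X\big(\tfrac{2i-1}n\big)+X\big(\tfrac{2i-2}n\big)\Big)=\xi_i+D_i .
$$
The matrix $x_i^{\otimes 2}$ is a multiple of Steck's re-centred estimator for a block of two increments. The martingale parts $\xi_i\sim\mathcal N(0,\Sigma_i)$ are independent, with $\Sigma_i=\frac n2\int_{J_i}\Sigma(t)\,\mathrm dt$. The drift parts satisfy $\mathbb E\|D_i\|^4\le\rho^4$.

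Let $N_0$ be a large numerical constant, fixed before $c_0$. Let $N$ be the least integer of the form $3\cdot2^j$ with $N\ge N_0r$. Define the blocks $\mathcal B_k=\{kN+1,\dots,(k+1)N\}$ for $0\le k\le K+2$, where $K+3=\lfloor n/(2N)\rfloor$. Averages over $k$ run over $3\le k\le K+2$. By Assumption 2.2, these blocks cover the times $[\hbar,1-\hbar]$, and $K\sim n/N$.

Fix $k\ge3$. Let the columns of $\hat V\in\mathbb R^{d\times r}$ be $r$ leading orthonormal eigenvectors of $\sum_{i\in\mathcal B_{k-3}}x_i^{\otimes2}$, and put $\hat P=\hat V\hat V^\top$. On the next three blocks set
$$
Z_i=\hat V^\top x_i,\qquad Y_i=\hat P^\perp x_i,\qquad \hat\Omega_j=(N-r-1)\Big(\sum_{i\in\mathcal B_{k-j}}Z_i^{\otimes2}\Big)^{-1},\quad j=1,2 .
$$

Suppose first that $\rho\le\tau$. Let $m$ be the largest power of two not exceeding $1\vee r\,(n^{-1/2}\vee\rho/\tau)^{2/(4\beta+1)}$. Let $\ell$ be the largest power of two not exceeding $\sqrt{rm}$. Then $m\le\ell\le r$, $(N/\ell)^2\lesssim N/m$, and
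$$
L^2(m/n)^{2\beta}+(N/m)^{1/2}\big(\tau^2n^{-1/2}+\tau\rho\big)\lesssim\bar v_n\lesssim\tau^2 . \tag{2.2}
$$
For $u\in\{m,\ell\}$, divide $\mathcal B_k$ into *windows* of $3u$ consecutive indices. Divide each window into three *cells* of $u$ consecutive indices. For a cell $\mathsf a$ put
$$
\hat C_{\mathsf a}=\operatorname{avg}_{i\in\mathsf a}Y_iZ_i^\top,\qquad\hat A_{\mathsf a}=\operatorname{avg}_{i\in\mathsf a}Z_i^{\otimes2}.
$$
Write $\operatorname{avg}^{(u)}$ for the mean over all windows and all six orderings $(\mathsf a,\mathsf b,\mathsf c)$ of their cells. Define
$$
T_k:=\operatorname{avg}_{i\in\mathcal B_k}\|Y_i\|^2-\operatorname{avg}^{(m)}\operatorname{tr}\big(\hat C_{\mathsf a}\hat\Omega_1\hat C_{\mathsf c}^\top\big)-\operatorname{avg}^{(\ell)}\operatorname{tr}\big(\hat C_{\mathsf a}(\mathrm{Id}-\hat\Omega_1\hat A_{\mathsf b})\hat\Omega_2\hat C_{\mathsf c}^\top\big), \tag{2.3}
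$$
with $T_k=0$ if an inverse does not exist.

A second statistic detects large or concentrated signals. For any $\rho$, put
$$
\omega=\tau\vee\rho,\qquad\Gamma=\omega^4/\bar v_n,\qquad\psi(x)=x\,(x\wedge\Gamma),\qquad R_k=\big(\operatorname{avg}_{i\in\mathcal B_k}\|Y_i\|^4\big)^{1/2}.
$$
Let $[x]_\Gamma$ be the point of $[-\Gamma,\Gamma]$ nearest to $x$. Set $T=\operatorname{avg}_k[T_k]_\Gamma$ and $R=\operatorname{avg}_k\psi(R_k)$, with $T=0$ if $\rho>\tau$. The test is
$$
\varphi_\alpha:=\mathbf 1\big\{R>\kappa_1\omega^4\ \text{ or }\ T>\kappa_2\bar v_n\big\},
$$
where $\kappa_1,\kappa_2>0$ depend only on $\alpha$.

### 2.3 General results for a single block

Let $\mathcal G_k=\mathcal F_{2(k-2)N/n}$ be the information at the end of block $k-3$. Write $\mathbb E_k$, $\mathbb P_k$ and $\operatorname{Var}_k$ for conditioning on it. A superscript $\circ$ means that $x_i$ is replaced by $\xi_i$ on blocks $k-2,k-1,k$, while $\hat V$ is unchanged. These $\xi_i$ are independent of $\mathcal G_k$, whatever the drift. Put
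$$
e_i=\operatorname{tr}(\hat P^\perp\Sigma_i),\qquad H_k=\big(\operatorname{avg}_{i\in\mathcal B_k}e_i^2\big)^{1/2},\qquad\Psi=\operatorname{avg}_k\psi(H_k).
$$
The variable $H_k$ is $\mathcal G_k$-measurable. Let $s_k$ be the time average of $\operatorname{tr}_{>r}\Sigma$ over block $k$. Ky Fan's principle gives $s_k\le H_k$, and $\operatorname{avg}_ks_k\ge v$ under $\mathcal H_1(v)$.

The next three propositions hold under Assumption 2.2, for every model in $\mathcal M$, when $\rho\le\tau$, and on the event $\{H_k\le1/4\}$.

**Proposition 2.5 (Bias).** *There is a $\mathcal G_k$-measurable $S_k\in[s_k,H_k]$ with*
$$
|\mathbb E_kT_k^\circ-S_k|\lesssim\bar v_n+H_k^2 .
$$
*Under $\mathcal H_0$, we also have $S_k\lesssim\bar v_n$.*

**Proposition 2.6 (Stochastic error).** *We have $\operatorname{Var}_k(T_k^\circ)\lesssim H_k^2/m$.*

**Proposition 2.7 (Drift error).** *Let $\rho_k^4=\mathbb E_k\operatorname{avg}_i\|D_i\|^4$, with the mean taken over blocks $k-2,k-1,k$. Then*
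$$
\mathbb E_k\big[\Gamma\wedge|T_k-T_k^\circ|\big]\lesssim(N/m)^{1/2}\rho_k\big(H_k^{1/2}+\rho_k\big)+\Gamma\,(N/m)\,\rho_k^2 .
$$

The statistic $R$ controls the unobserved $H_k$. The next lemma needs no restriction on $\rho$.

**Lemma 2.8.** *Grant Assumption 2.2.*

*(a) Under $\mathcal H_0$, we have $\mathbb E\Psi+\mathbb ER\lesssim\omega^4$.*

*(b) For all $\alpha,\kappa_1>0$ there is $M=M(\alpha,\kappa_1)\ge1$ such that $\mathbb P(\Psi>M\omega^4,\ R\le\kappa_1\omega^4)\le\alpha/2$ on $\mathcal M$.*

### 2.4 Level and power of the test

**Proposition 2.9.** *Grant Assumption 2.2. Let $\rho\le\tau$, $M\ge1$ and $\mathcal E=\{\Psi\le M\tau^4\}$. Then*
$$
\mathbb E\big[|T|\mathbf 1_{\mathcal E}\big]\lesssim_M\bar v_n\ \text{ under }\mathcal H_0,\qquad\mathbb E\big[(v-T)_+\mathbf 1_{\mathcal E}\big]\lesssim_M\bar v_n\ \text{ under }\mathcal H_1(v).
$$

*Proof.* Here $\Gamma\le1$ and $\tau^4/\Gamma=\bar v_n$. Define
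$$
G_k=\Big\{H_k\le\Gamma/4,\ \sum_{j=3}^k\psi(H_j)\le MK\tau^4\Big\}\in\mathcal G_k .
$$
On every path, $\operatorname{avg}_k\mathbf 1_{G_k}H_k^2\le M\tau^4$. On $\mathcal E\cap G_k^c$ we have $H_k>\Gamma/4$, and hence $\Gamma+H_k\lesssim\psi(H_k)/\Gamma$. Therefore
$$
\mathbf 1_{\mathcal E}\operatorname{avg}_k\mathbf 1_{G_k^c}(\Gamma+H_k)\lesssim M\bar v_n. \tag{2.4}
$$
On $G_k$ we pass from $[T_k]_\Gamma$ to $S_k$ in four steps. Each step costs $O_M(\bar v_n)$ in $L^1$ after averaging over $k$.

*From $[T_k]_\Gamma$ to $[T_k^\circ]_\Gamma$.* Use Proposition 2.7, Hölder's inequality and $\mathbb E\rho_k^4\le\rho^4$. The cost is at most of order $(N/m)^{1/2}\rho\tau+\Gamma(N/m)\rho^2$. By (2.2), this is $\lesssim\bar v_n+\Gamma\bar v_n^2/\tau^2\lesssim\bar v_n$.

*From $[T_k^\circ]_\Gamma$ to $T_k^\circ$.* The difference is at most $(T_k^\circ)^2/\Gamma$. Propositions 2.5 and 2.6 give $\mathbb E_k(T_k^\circ)^2\lesssim H_k^2+\tau^4$, so the cost is $\lesssim_M\tau^4/\Gamma$.

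*From $T_k^\circ$ to $\mathbb E_kT_k^\circ$.* The variables $\mathbf 1_{G_k}(T_k^\circ-\mathbb E_kT_k^\circ)$ are martingale differences along each residue class of $k$ modulo three. By Proposition 2.6, their mean has variance $\lesssim M\tau^4/(Km)$. By (2.2), this is $\lesssim M\bar v_n^2$.

*From $\mathbb E_kT_k^\circ$ to $S_k$.* Apply Proposition 2.5 and $\tau^4\le\bar v_n$.

Together with (2.4), these steps give
$$
\mathbb E\big[\mathbf 1_{\mathcal E}\,|T-\operatorname{avg}_k\mathbf 1_{G_k}S_k|\big]\lesssim_M\bar v_n .
$$
Under $\mathcal H_0$, we have $0\le S_k\lesssim\bar v_n$. Under $\mathcal H_1(v)$, we have $\operatorname{avg}_k\mathbf 1_{G_k}S_k\ge v-\operatorname{avg}_k\mathbf 1_{G_k^c}H_k$, and (2.4) applies again. ∎

*Proof of Theorem 2.3, Part 1.* By Lemma 2.8(a), we can choose $\kappa_1\ge1$ such that, under $\mathcal H_0$,
$$
\mathbb P(R>\kappa_1\omega^4)+\mathbb P(\Psi>\kappa_1\omega^4)\le\alpha/2 .
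$$
Proposition 2.9 with $M=\kappa_1$ and Markov's inequality then give a $\kappa_2$ for which $\varphi_\alpha$ has level $\alpha$.

For the power, take $M$ from Lemma 2.8(b) and let $v=C\bar v_n$ with $C>\kappa_2$. If $\rho\le\tau$, Proposition 2.9 yields
$$
\mathbb P(\varphi_\alpha=0)\le\alpha/2+\mathbb P(T\le\kappa_2\bar v_n,\ \Psi\le M\tau^4)\le\alpha/2+O_M\big((C-\kappa_2)^{-1}\big).
$$
This is at most $\alpha$ for large $C$. If $\rho>\tau$, then $\Gamma\sim\bar v_n\sim\rho^2$. For large $C$ we then have $\Psi\ge\Gamma(v-\Gamma)>M\omega^4$ on every path, and Lemma 2.8(b) finishes the proof. ∎

Part 3 is proved in Appendix A.5.

### 2.5 Optimality of the rate

Part 2 is proved in Appendix B. We describe the idea for the two high-dimensional terms. Under both hypotheses, a slow random rotation of the factor space acts as noise of variance $\tau^2$. Under the null, a second, faster rotation imitates the additional factor.

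The fast rotation reveals itself only through weak correlations between nearby increments. These are undetectable below $v^{(2)}$. Above that level, they can be removed by a small triangular transformation of the observations. This transformation uses the current Brownian increment, which an adapted drift does not yet know. Lemma C.2 allows us to reproduce it in law from the first two thirds of the sampling interval. The Hölder bound on the drift permits this up to the level $v^{(3)}$.

## 3 Examples

**Example 3.1 (Eigenvalue tests).** With a spectral gap, the tests of Reiß and Winkelmann (2023) and Steck (2026) have critical values of order at least $\underline\lambda^{-1}L^2h^{2\beta}$. Their block length must satisfy $h>r/n$, so this is at least $\tau^2$. Take $b=0$ and the constant alternative $\Sigma=\operatorname{diag}(\underline\lambda\,\mathrm{Id}_r,v,0,\dots,0)$ with $v\le\underline\lambda$. By interlacing, their statistics have expectation at most $v$. Their power is therefore $O(v/\tau^2)$ for every block length.

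**Example 3.2 (The two effects).** Fix all constants and let $r\sim n^\mu$. Corollary 2.4 gives the following rates.

| Regularity | Range of $\mu$ | Minimax rate | $\tau^2$ |
|---|---|---|---|
| $\beta=\frac12$, $\beta_b\ge\frac12$ | $[0,2/3]$ | $n^{-1}\vee rn^{-4/3}$ | $rn^{-1}$ |
| $\beta=1$, $L_b=0$ | $[0,4/5]$ | $n^{-2}\vee r^2n^{-12/5}$ | $r^2n^{-2}$ |
| $\beta=1$, $\beta_b=\frac12$, $L_b>0$ | $[0,4/5]$ | $r^{6/5}n^{-2}\vee r^2n^{-12/5}$ | $r^2n^{-2}$ |

In the first row, $n^{1/3}$ factors cost no more than one factor. In the last row, the drift does not affect the rate for bounded $r$, but it determines the rate for $0<\mu<1/2$. If only deterministic drifts are allowed, Theorem 2.3 shows that the last row has the same rate as the second.

## Appendix A. Proofs of Subsection 2.3

In A.1–A.3 we condition on $\mathcal G_k$ and assume $H_k\le1/4$.

There is a time $t_0$ in block $k$ with $\operatorname{tr}(\hat P^\perp\Sigma(t_0))\le1/4$. Let $P_0$ project onto $r$ leading eigenvectors of $\Sigma(t_0)$. Since $\Sigma(t_0)\succeq P_0$ and the two projections have equal rank,
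$$
\|P_0^\perp\hat P\|_{\rm HS}^2=\|\hat P^\perp P_0\|_{\rm HS}^2\le1/4 .
$$
It follows that $A_*:=\hat V^\top\Sigma(t_0)\hat V\succeq\frac34\mathrm{Id}$. The statistic (2.3) is invariant under a common invertible linear map of the $Z_i$. We may therefore replace $Z_i$ by $V^\top x_i$, where $V=\hat VA_*^{-1/2}$.

Put $A(t)=V^\top\Sigma(t)V$ and $C(t)=\hat P^\perp\Sigma(t)V$. Their means over $J_i$ are $A_i=\mathbb E_k(Z_i^\circ)^{\otimes2}$ and $C_i=\mathbb E_kY_i^\circ Z_i^{\circ\top}$. On the three blocks, (2.1) gives
$$
\|A(t)-A(s)\|+\|C(t)-C(s)\|_{\rm HS}\lesssim L|t-s|^\beta,\qquad\|A(t)-\mathrm{Id}\|\lesssim\tau. \tag{A.1}
$$
By Assumption 2.2, the last norm is at most $1/2$. Positivity of the Schur complement gives $\|C_i\|_{\rm HS}^2\le2e_i$. A cell or window subscript on $A$, $C$ or $e$ denotes the mean over that set of indices.

### A.1 Proof of Proposition 2.5

Define
$$
S_k=\operatorname{avg}_{i\in\mathcal B_k}\big(e_i-\operatorname{tr}(C_iA_i^{-1}C_i^\top)\big)=\operatorname{avg}_{i\in\mathcal B_k}\min_\Theta\mathbb E_k\|Y_i^\circ-\Theta Z_i^\circ\|^2 .
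$$
Clearly $S_k\le H_k$. For each $\Theta$, the vector $Y_i^\circ-\Theta Z_i^\circ$ is $\xi_i$ minus an element of a fixed space of dimension at most $r$. Ky Fan's principle gives $S_k\ge s_k$.

Under $\mathcal H_0$, the Schur complement vanishes at every time. With $\Theta(t)=C(t)A(t)^{-1}$, this implies
$$
\mathbb E_k\|Y_i^\circ-\Theta Z_i^\circ\|^2=\frac n2\int_{J_i}\|(\Theta(t)-\Theta)A(t)^{1/2}\|_{\rm HS}^2\,\mathrm dt .
$$
Take $\Theta=\Theta(2i/n)$. Since $\|C(t)\|_{\rm HS}\lesssim\|C(t_0)\|_{\rm HS}+\tau\lesssim1$, (A.1) yields $S_k\lesssim L^2n^{-2\beta}$.

We now compute the mean, for any model in $\mathcal M$. By Lemma C.1(b), $\Omega_j:=\mathbb E_k\hat\Omega_j^\circ$ satisfies $\|\Omega_j-\mathrm{Id}\|\lesssim\tau$. Thus $F_i:=(\mathrm{Id}-\Omega_1A_i)\Omega_2$ has norm $O(\tau)$. Independence of the blocks and cells gives
$$
\mathbb E_kT_k^\circ=\operatorname{avg}_ie_i-\operatorname{avg}^{(m)}\operatorname{tr}(C_{\mathsf a}\Omega_1C_{\mathsf c}^\top)-\operatorname{avg}^{(\ell)}\operatorname{tr}(C_{\mathsf a}F_{\mathsf b}C_{\mathsf c}^\top). \tag{A.2}
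$$
Compare the last two terms with $\operatorname{avg}_i\operatorname{tr}(C_i\Omega_1C_i^\top)$ and $\operatorname{avg}_i\operatorname{tr}(C_iF_iC_i^\top)$. In all four expressions, expand each $C$ and $F$ around its window mean.

The terms with no deviation agree. The terms with exactly one deviation average to zero. By (A.1), each deviation is of order $\epsilon_u:=L(u/n)^\beta$, in the Hilbert–Schmidt norm for $C$ and in the spectral norm for $F$. Since $\epsilon_\ell^2\le\epsilon_m\tau$, the total error is at most of order
$$
\epsilon_m^2+\epsilon_\ell^2\big(\tau+H_k^{1/2}\big)\lesssim\epsilon_m^2+\tau^4+\tau^2H_k .
$$
Finally, the matrix
$$
A_i^{-1}-\Omega_1-F_i=(A_i^{-1}-\Omega_1)A_i(A_i^{-1}-\Omega_2)
$$
has norm $O(\tau^2)$. Replacing $\Omega_1+F_i$ by $A_i^{-1}$ therefore costs $O(\tau^2H_k)$. The claim follows from (2.2) and $\tau^2H_k\le\tau^4+H_k^2$. ∎

### A.2 Proof of Proposition 2.6

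We omit the superscript $\circ$. Fourth moments of Gaussian norms are comparable to squared second moments. Hence, for cells of size $u$ and deterministic matrices $U$,
$$
\operatorname{Var}_k\langle\hat C_{\mathsf a},U\rangle\lesssim\frac{e_{\mathsf a}}u\|U\|_{\rm HS}^2,\qquad\operatorname{Var}_k\langle\hat A_{\mathsf b},U\rangle\lesssim\frac1u\|U\|_{\rm HS}^2,
$$
$$
\mathbb E_k\|\hat C_{\mathsf a}\|_{\rm HS}^2\lesssim\frac Nue_{\mathsf a},\qquad\mathbb E_k\|U\hat A_{\mathsf b}\|_{\rm HS}^2\lesssim\frac Nu\|U\|_{\rm HS}^2 .
$$
The second bound is the variance formula for a Gaussian quadratic form. The others follow from independence and the bounds $\mathbb E_k\|Y_i\|^2\|UZ_i\|^2\lesssim e_i\|U\|^2_{\rm HS}$ and $\mathbb E_k\|Z_i\|^2\|UZ_i\|^2\lesssim r\|U\|^2_{\rm HS}$.

Condition also on $\hat\Omega_1,\hat\Omega_2$, and put $\Lambda=\prod_j(1+\|\hat\Omega_j\|^2)$. Apply the Efron–Stein inequality to the three cells of a window $w$. It gives
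$$
\operatorname{Var}\operatorname{tr}(\hat C_{\mathsf a}\hat\Omega_j\hat C_{\mathsf c}^\top)\lesssim\Lambda\frac{e_w^2}u\,\frac Nu,\qquad\operatorname{Var}\operatorname{tr}(\hat C_{\mathsf a}\hat\Omega_1\hat A_{\mathsf b}\hat\Omega_2\hat C_{\mathsf c}^\top)\lesssim\Lambda\frac{e_w^2}u\Big(\frac Nu\Big)^2 .
$$
The second type of term occurs only for $u=\ell$, where $(N/u)^2\lesssim N/m$. The $N/(3u)$ windows are independent, and the first term of (2.3) has variance at most $2H_k^2/N$. The conditional variance of $T_k$ is therefore $\lesssim\Lambda H_k^2/m$. By Lemma C.1(a), $\mathbb E_k\Lambda\lesssim1$.

The conditional mean is (A.2) with $\hat\Omega_j$ in place of $\Omega_j$. It is affine in each $\hat\Omega_j$, with a coefficient of Hilbert–Schmidt norm $\lesssim H_k(1+\|\hat\Omega_{3-j}\|)$. By the Efron–Stein inequality and Lemma C.1(c), its variance is $\lesssim H_k^2/N$. ∎

### A.3 Proof of Proposition 2.7

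Bold letters denote data matrices with rows $Y_i^\top$ or $Z_i^\top$ over the indicated index set. Let $\bar D^2$ be the mean of $\|D_i\|^2$ over the three blocks. Put
$$
\Lambda=1+\sum_{j=0}^2\Big(N^{-1/2}\|\mathbf Z^\circ_{\mathcal B_{k-j}}\|+N^{1/2}/s_{\min}(\mathbf Z^\circ_{\mathcal B_{k-j}})\Big).
$$
We use moments of $\Lambda$ only up to a fixed order. They are bounded by Lemma C.1(a) if $N_0$ is large. For a small numerical $c$, let
$$
\mathcal A=\{\Lambda^5(N/m)^{1/2}\bar D\le c\}.
$$
The Markov and Cauchy–Schwarz inequalities give $\mathbb P_k(\mathcal A^c)\lesssim(N/m)\rho_k^2$. This accounts for the last term of the claim.

From now on we work on $\mathcal A$. On each block, $\|\mathbf Z-\mathbf Z^\circ\|_{\rm HS}\le2\sqrt N\bar D\le s_{\min}(\mathbf Z^\circ)/2$. By (C.1),
$$
\|\hat\Omega_j\|\lesssim\Lambda^2,\qquad\|\hat\Omega_j-\hat\Omega_j^\circ\|_{\rm HS}\lesssim\Lambda^3\bar D .
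$$
For a window $w$ of size $3u$, define
$$
y_w^2=\operatorname{avg}_{i\in w}\|Y_i^\circ\|^2,\qquad \bar D_w^2=\operatorname{avg}_{i\in w}\|D_i\|^2,
$$
$$
\pi_w=\bar D_w+(Nu)^{-1/2}\sum_{j=1}^2\big\|\mathbf Z_w^\circ(\hat\Omega_j-\hat\Omega_j^\circ)\mathbf Z_w^{\circ\top}\big\|_{\rm HS}.
$$
As $w$ varies, the matrices in the last display are disjoint diagonal blocks of $\mathbf Z^\circ_{\mathcal B_k}(\hat\Omega_j-\hat\Omega_j^\circ)\mathbf Z_{\mathcal B_k}^{\circ\top}$. Therefore
$$
\operatorname{avg}_w\pi_w^2\lesssim\Lambda^{10}\bar D^2,\qquad\max_w\pi_w^2\lesssim(N/u)\Lambda^{10}\bar D^2\lesssim1. \tag{A.3}
$$

For distinct cells, put $Q^j_{\mathsf{ac}}=u^{-1}\mathbf Z_{\mathsf a}\hat\Omega_j\mathbf Z_{\mathsf c}^\top$. The traces in (2.3) are sums of terms of the forms
$$
u^{-1}\operatorname{tr}(\mathbf Y_{\mathsf a}^\top Q^j_{\mathsf{ac}}\mathbf Y_{\mathsf c})\qquad\text{and}\qquad \ell^{-1}\operatorname{tr}(\mathbf Y_{\mathsf a}^\top Q^1_{\mathsf{ab}}Q^2_{\mathsf{bc}}\mathbf Y_{\mathsf c}).
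$$
Given $\mathbf Z_{\mathsf c}^\circ$ and $\hat\Omega_j^\circ$, the $u\times u$ matrix $uQ^{j\circ}_{\mathsf{ac}}$ has independent centred Gaussian rows. Their covariances have norm at most $2\|\hat\Omega_j^\circ\|^2\|\mathbf Z_{\mathsf c}^\circ\|^2$. By (G1) in Appendix C, $(u/N)^{1/2}\|Q^\circ\|$ has bounded moments of the required orders. Changing one factor at a time gives
$$
\|Q-Q^\circ\|\lesssim\Lambda^3(N/u)^{1/2}\pi_w .
$$
Now use $\pi_w\lesssim1$ and $N/\ell\lesssim(N/m)^{1/2}$. Each of the terms above, and also $\operatorname{avg}_{i\in w}\|Y_i\|^2$, differs from its $\circ$-version by at most
$$
\Lambda_w(N/m)^{1/2}\,\pi_w\,(y_w+y_w^2+\bar D_w),
$$
where $\mathbb E_k\Lambda_w^4\lesssim1$. By (A.3), $\mathbb E_k\operatorname{avg}_w\pi_w^2\lesssim\rho_k^2$. Gaussian moment comparison gives
$$
\mathbb E_k\operatorname{avg}_w\Lambda_w^2(y_w+y_w^2+\bar D_w)^2\lesssim\operatorname{avg}_w(e_w+e_w^2)+\rho_k^2\lesssim H_k+\rho_k^2 .
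$$
The Cauchy–Schwarz inequality completes the proof. ∎

### A.4 Proof of Lemma 2.8

The function $\psi$ is increasing on $[0,\infty)$ and satisfies $\psi(cx)\le(1\vee c)^2\psi(x)$. Hence $\psi(x+y)\le4\psi(x)+4\psi(y)$. Let $R^\circ=\operatorname{avg}_k\psi(R_k^\circ)$ and $R^D=\operatorname{avg}_k\operatorname{avg}_{i\in\mathcal B_k}\|D_i\|^4$. Then
$$
R\lesssim R^\circ+R^D,\qquad R^\circ\lesssim R+R^D,\qquad\mathbb ER^D\le\rho^4. \tag{A.4}
$$

*(a)* Let $\Sigma_*$ be the spot covariance at the start of block $k-3$, and let $P$ project onto its range. Let $P_t$ project onto the range of $\Sigma(t)$. The non-zero eigenvalues are at least one. Hence, on blocks $k-3,\dots,k$, (2.1) gives
$$
\operatorname{tr}(P^\perp\Sigma(t))\le\|P^\perp\Sigma(t)\|_{\rm HS}^2=\|P^\perp(\Sigma(t)-\Sigma_*)P_t\|_{\rm HS}^2\lesssim\tau^2 .
$$
We also have $\frac12\Sigma_*\preceq P\Sigma(t)P\preceq\frac32\Sigma_*$. In the rest of this paragraph, means are over $\mathcal B_{k-3}$. Lemma C.1(a) gives $\operatorname{avg}(P\xi_i)^{\otimes2}\succeq\Lambda^{-1}\Sigma_*$ with $\mathbb E\Lambda^4\lesssim1$. The definition of $\hat P$ gives $\operatorname{avg}\|\hat P^\perp x_i\|^2\le\operatorname{avg}\|P^\perp x_i\|^2$. Since $P\xi_i=x_i-P^\perp\xi_i-D_i$, we obtain
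$$
\operatorname{tr}(\hat P^\perp\Sigma_*)\le\Lambda\operatorname{avg}\|\hat P^\perp P\xi_i\|^2\lesssim\Lambda\operatorname{avg}\big(\|P^\perp\xi_i\|^2+\|D_i\|^2\big).
$$

For $i\in\mathcal B_k$, we have $e_i\le3\operatorname{tr}(\hat P^\perp\Sigma_*)+2\operatorname{tr}(P^\perp\Sigma_i)$. Thus $H_k\le H'+H''$ for non-negative variables with $\mathbb EH'^2\lesssim\tau^4$ and $\mathbb EH''\lesssim\rho^2$. Consequently,
$$
\mathbb E\psi(H_k)\lesssim\tau^4+\Gamma\rho^2\lesssim\omega^4 .
$$
Since $\mathbb E_k(R_k^\circ)^2\le3H_k^2$, we have $\mathbb E_k\psi(R_k^\circ)\le4\psi(H_k)$. Now apply (A.4).

*(b)* For a centred Gaussian vector $Y$ with $\mathbb E\|Y\|^2=1$, we have $\mathbb E\exp(-t\|Y\|^2)\le(1+2t)^{-1/2}$. Taking $t=1/(2\eta)$ gives
$$
\mathbb P_k(\|Y_i^\circ\|^2<\eta e_i)\le2\sqrt\eta,\qquad \eta\in(0,1).
$$
Apply Markov's inequality to $\sum_ie_i^2\mathbf 1\{\|Y_i^\circ\|^2<\eta e_i\}$. It shows that the event $\mathcal D_k=\{\psi(R_k^\circ)<\eta^2\psi(H_k)/2\}$ has $\mathbb P_k(\mathcal D_k)\le4\sqrt\eta$.

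Let $p_k$ be the increments of $k\mapsto MK\omega^4\wedge\sum_{j=3}^k\psi(H_j)$. They are $\mathcal G_k$-measurable and satisfy $0\le p_k\le\psi(H_k)$. Their mean is at most $M\omega^4$, with equality when $\Psi>M\omega^4$. By Markov's inequality, $\operatorname{avg}_kp_k\mathbf 1_{\mathcal D_k}\le M\omega^4/2$ with probability at least $1-8\sqrt\eta$. On that event, $\Psi>M\omega^4$ implies $R^\circ\ge\eta^2M\omega^4/4$. Choose $\eta$ with $8\sqrt\eta\le\alpha/4$, then choose $M$ large, and use (A.4). ∎

### A.5 Proof of Theorem 2.3, Part 3

Delete $v^{(3)}$ from $\bar v_n$, and delete $\rho/\tau$ from the definition of $m$. Then (2.2) holds without the term $\tau\rho$. Lemma 2.8 and the case $\rho>\tau$ are unaffected.

Let $\rho\le\tau$. Given $\mathcal G_k$, the $x_i$ are now independent Gaussian vectors with means of norm at most $\rho$. We apply A.1 and A.2 to $T_k$ itself. Lemma C.1 allows such means, and so do the four moment bounds in A.2. The second moments $A_i$, $C_i$ and $e_i$ change by $O(\rho^2)$, and hence so does (A.2) for given $\Omega_1,\Omega_2$. Thus
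$$
|\mathbb E_kT_k-S_k|\lesssim\bar v_n+H_k^2,\qquad\operatorname{Var}_kT_k\lesssim(H_k+\rho^2)^2/m .
$$
The last three steps in the proof of Proposition 2.9 now apply directly to $T_k$. The first step, which is the only one that uses the term $\tau\rho$, is not needed. The proof of Part 1 then applies unchanged. ∎

## Appendix B. Proof of Theorem 2.3, Part 2

Apart from the model parameters, notation in this appendix is local. We take $d=r+1$; for larger $d$, append zero coordinates. It suffices to treat each of the four terms separately. For each term, we find mixtures over the two hypotheses whose total variation distance is less than $1-2\alpha$.

### B.1 Reduction to a discrete model

Let $W$ be an $r$-dimensional Brownian motion and let $I_i=[(i-1)/n,i/n]$. Let $W_{i,1},W_{i,2},W_{i,3}$ be the standardised increments of $W$ over the three thirds of $I_i$. Put $Z_i=(W_{i,1}+W_{i,2}+W_{i,3})/\sqrt3$. All auxiliary randomisation is included in $\mathcal F_0$.

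**Lemma B.1.** *There is a numerical $c_1\in(0,1)$ with the following property. Let $\theta_i\in\mathbb R^r$ and $g_i\in[0,1/2]$ be deterministic, with $\|\theta_i\|\le1/2$, $g_{i-1}\le4g_i$ and*
$$
\|\theta_i-\theta_j\|+|g_i-g_j|\le c_1L\,|(i-j)/n|^\beta .
$$
*Let $D_i$ be real and $\mathcal F_{(i-1/3)/n}$-measurable, with $\|D_i\|_{L^4}\le c_1\rho$. Then some model in $\mathcal M$ has increments $n^{-1/2}(Z_i,Y_i)$, where*
$$
Y_i=\theta_i^\top Z_i+(\nu^2+g_i)^{1/2}\varepsilon_i+D_i,\qquad\nu=c_1Ln^{-\beta}.
$$
*The $\varepsilon_i$ are independent standard normal variables, independent of $\mathcal F_0$ and all $W_{j,l}$. The model satisfies $n\int_{I_i}\operatorname{tr}_{>r}\Sigma\ge g_i/3$, and it belongs to $\mathcal H_0$ if all $g_i$ vanish.*

*Proof.* Choose Lipschitz functions $f_1,f_2,f_3$ on $[0,1]$, supported in the first, second and last third respectively, with
$$
f_1(0)=1,\quad-\tfrac14\le f_1\le1,\quad f_3(1)=0,\quad\textstyle\int f_1=\int f_2=0,\quad\int f_2^2=\int f_3=1 .
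$$
Put $\theta_0=\theta_1$ and $g_0=g_1$, and fix a unit vector $\mathbf e$. For $t=(i-1+x)/n\in I_i$, set
$$
\theta(t)=\theta_i+(\theta_{i-1}-\theta_i)f_1(x)+h_if_2(x)\mathbf e,\qquad g(t)=g_i+(g_{i-1}-g_i)f_1(x),\qquad b'(t)=\sqrt nD_if_3(x).
$$
Here $h_i\in[0,\nu]$ is chosen so that $n\int_{I_i}\|\theta(t)-\theta_i\|^2\,\mathrm dt=\nu^2$.

The functions $\theta$ and $g$ are $O(n\nu)$-Lipschitz and stay within $O(\nu)$ of $\theta_i$ and $g_i$ on $I_i$. They are therefore $\beta$-Hölder with constant $O(c_1L)$. Moreover, $\|\theta\|\le1$ and $0\le g\le1$. The process $b'$ is continuous and adapted, and
$$
\|b'(t)-b'(s)\|_{L^4}\lesssim c_1\sqrt n\rho\,(1\wedge n|t-s|)\le c_1L_b|t-s|^{\beta_b}.
$$
With an independent scalar Brownian motion $W'$, define $X=(W,X')$ by $\mathrm dX'=b'\,\mathrm dt+\theta^\top\mathrm dW+\sqrt g\,\mathrm dW'$. Then
$$
\Sigma=\begin{pmatrix}\mathrm{Id}_r&\theta\\\theta^\top&\|\theta\|^2+g\end{pmatrix}.
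$$
This matrix is Hölder in the Hilbert–Schmidt norm with constant $O(c_1L)$, and $\lambda_r\ge1$ by interlacing. It has $r-1$ eigenvalues equal to one. The other two have product $g$ and sum at most three, so $\lambda_{r+1}\ge g/3$. Finally, $\theta(t)-\theta_i$ has mean zero on each third of $I_i$. This gives the independence of the $\varepsilon_i$. ∎

*The term $v^{(1)}$.* Taking all $\theta_i,g_i,D_i$ equal to zero gives a null model. Its observations have the same law as under the constant alternative $\operatorname{diag}(\mathrm{Id}_r,\nu^2)$. Hiding a factor by oscillation at the sampling frequency is an idea of Reiß and Winkelmann (2023).

*The term $v^{(4)}$.* Take $\Sigma=\operatorname{diag}((1\vee\rho^2)\mathrm{Id}_r,0)$. Use the drift $b'$ above, with independent $\mathcal F_0$-measurable $D_i\sim\mathcal N(0,c_1^2\rho^2/4)$. The observations have the same law as in the drift-free model whose last diagonal entry is $c_1^2\rho^2/4$.

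### B.2 The priors and the term $v^{(2)}$

Whenever the following construction is used, $r$ exceeds a fixed positive power of $n$. For an integer $1\le m\le r$, put
$$
\delta=(m/r)^{2\beta},\qquad\eta=\delta\,(m/r)^{1/2}.
$$
Divide the indices into consecutive groups of size $M=\lfloor r/100\rfloor$, and truncate the last group at $n$. The groups are treated independently, so we describe one group, indexed by $i=1,\dots,M$.

Let $\phi_i=(i\wedge(M+1-i))/M$. Draw independent vectors $\zeta_*,\zeta_0,\zeta_1,\dots\sim\mathcal N(0,\mathrm{Id}_r/r)$. For $i=jm+l$ with $0\le l<m$, set
$$
\vartheta_i=\zeta_*+\sqrt\delta\Big(\cos\big(\tfrac{\pi l}{2m}\big)\zeta_j+\sin\big(\tfrac{\pi l}{2m}\big)\zeta_{j+1}\Big).
$$
With a small constant $c_2>0$, the two priors are
$$
\text{null: }\ \theta_i=c_2\tau\phi_i\vartheta_i,\ \ g_i=0;\qquad\text{alternative: }\ \theta_i=c_2\tau\phi_i\zeta_*,\ \ g_i=(c_2\tau\phi_i)^2\delta .
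$$
With probability $1-O(ne^{-cr})$, all the vectors $\zeta$ that are used have norm at most two. In that case, within a group,
$$
\|\vartheta_i-\vartheta_j\|\lesssim\sqrt\delta\,(1\wedge|i-j|/m)\le(|i-j|/r)^\beta,\qquad|\phi_i-\phi_j|\lesssim(|i-j|/r)^\beta .
$$
For indices in different groups, $\phi_i+\phi_j\lesssim(|i-j|/r)^\beta$. Since $\tau r^{-\beta}=Ln^{-\beta}$, Lemma B.1 applies. The alternative has signal $\gtrsim c_2^2\tau^2\delta$. Conditioning the priors on this event changes the mixtures by $o(1)$ in total variation. We may therefore compute with the unconditioned priors.

Let $G=(Z_i^\top Z_j/r)_{i,j\le M}$. Define the matrix $K$ by $\operatorname{Cov}(\vartheta_i,\vartheta_j)=(1+\delta K_{ij})\mathrm{Id}_r/r$. It is positive semi-definite, has unit diagonal, and vanishes for $|i-j|\ge2m$. Under either mixture, we can write
$$
Y_i=c_2\tau\phi_iU_i+\nu\varepsilon_i+D_i. \tag{B.1}
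$$
Given the $Z_i$, the vector $U$ is centred Gaussian. With $\odot$ denoting the entrywise product, its covariance is
$$
V_0=G+\delta\,K\odot G\ \text{ under the null},\qquad V_1=G+\delta\,\mathrm{Id}\ \text{ under the alternative}.
$$
By (G1), $\|G-\mathrm{Id}\|\le1/2$ except with probability $2e^{-cr}$. On this event, the Schur product theorem gives $\|K\odot(G-\mathrm{Id})\|\le1/2$. Both $V_j$ then have spectrum in $[1/2,3]$, so the Kullback–Leibler divergence between the two Gaussian laws is $\lesssim\|V_0-V_1\|_{\rm HS}^2$. Furthermore,
$$
\mathbb E\|V_0-V_1\|_{\rm HS}^2=\delta^2\,\mathbb E\|K\odot(G-\mathrm{Id})\|_{\rm HS}^2\lesssim\delta^2Mm/r=M\eta^2 .
$$

Take $D_i=0$, sum over the groups and apply Pinsker's inequality. The total variation distance is at most $C\sqrt n\,\eta+o(1)$. Now let $m=\lfloor c_3rn^{-1/(4\beta+1)}\rfloor$, with $c_3=c_3(\alpha)<1$ small. If $m=0$, then $v^{(2)}\le c_3^{-2}v^{(1)}$ and there is nothing to prove. Otherwise $r\ge n^{1/5}$, $n\eta^2\le c_3$ and $\tau^2\delta\gtrsim c_3^2v^{(2)}$. This proves the bound for $v^{(2)}$.

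### B.3 The term $v^{(3)}$

If $\rho>\tau$, then $v^{(3)}\le v^{(4)}$. We may therefore assume $\rho\le\tau$ and $v^{(3)}\ge n^av^{(1)}$. Use the priors of B.2 with
$$
m=\big\lfloor r(\rho/\tau)^{2/(4\beta+1)}\big\rfloor=\big\lfloor(v^{(3)}/v^{(1)})^{1/(2\beta)}\big\rfloor .
$$
Then $r\ge m\ge n^{a/2}/2$, $\tau\eta\le\rho$ and $\tau^2\delta\sim v^{(3)}$. In this subsection, constants may depend on $a$, and $n$ is large.

Under the null prior, $U_i=\vartheta_i^\top Z_i$. Let $V_j=\mathsf L_j\mathsf L_j^\top$ be the Cholesky factorisations, with $\mathsf L_j$ lower triangular. Put
$$
w=\mathsf L_0^{-1}U,\qquad U^*=\mathsf L_1w .
$$
Given the $Z_i$, the vector $w$ is standard normal. Hence $U^*$ has exactly the conditional law that $U$ has under the alternative. This is the Gaussian case of the triangular transformation of Rosenblatt (1952). By triangularity,
$$
U_i^*-U_i=F_i(Z_i),
$$
where the function $F_i$ is determined by $\mathcal P_i$, the $\sigma$-field generated by the $\zeta$'s and $Z_1,\dots,Z_{i-1}$.

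**Lemma B.2.** *Outside a $\mathcal P_i$-measurable event of probability $O(n^{-2})$, there is a $\mathcal P_i$-measurable decomposition*
$$
F_i(z)=a_i^\top z+p_i(z)+o_i(z).
$$
*Here $p_i$ is a polynomial whose degree is bounded in terms of $a$. With $L^2$ norms taken under the standard Gaussian law of $z$,*
$$
\|a_i\|\le C_1\eta,\qquad\|p_i\|_{L^2}\lesssim\eta m^{-1/2},\qquad\|o_i\|_{L^2}\lesssim\eta n^{-2}.
$$

*Proof.* Primes denote restriction to indices below $i$. Let $B_1$ have rows $Z_j^\top/\sqrt r$ for $j<i$, and put $B_0=(\mathrm{Id}+\delta\operatorname{diag}(K_{ij})_{j<i})B_1$. When $Z_i=z$, the part of column $i$ of $V_j$ above the diagonal is $B_jz/\sqrt r$. Let $s_j(z)=(\mathsf L_j)_{ii}$ and
$$
\mu_j=r^{-1/2}B_j^\top(\mathsf L_j')^{-\top}w' .
$$
The Cholesky recursion reads $U_i=\mu_0^\top z+s_0w_i$ and $U_i^*=\mu_1^\top z+s_1w_i$. Therefore
$$
F_i(z)=(\mu_1-\mu_0)^\top z+\Big(\frac{s_1(z)}{s_0(z)}-1\Big)(\vartheta_i-\mu_0)^\top z. \tag{B.2}
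$$

*A good event.* With probability $1-O(ne^{-cm})$, we have
$$
\|G'-\mathrm{Id}\|\le\tfrac12,\qquad\|\vartheta_i\|\lesssim1,\qquad\|w'\|\le\sqrt r,\qquad\|K'\odot(G'-\mathrm{Id})\|_{\rm HS}^2\lesssim m .
$$
To see the last bound, consider row $j$. Its off-diagonal contribution is at most $r^{-2}\|Z_j\|^2$ times a chi-square variable with at most $4m$ degrees of freedom. Also $(G_{jj}-1)^2\le m/r$ except with probability $2e^{-cm}$. Each row therefore contributes $O(m/r)$.

On this event, $\|\mu_0\|\lesssim1$. The matrices $B_0-B_1$ and $V_0'-V_1'$ have spectral norm $O(\delta)$ and Hilbert–Schmidt norm $O(\delta\sqrt m)$.

*The linear part.* Along the segment from $V_0'$ to $V_1'$, the Cholesky factor satisfies
$$
\dot{\mathsf L}=\mathsf L\,\mathcal T(\mathsf L^{-1}\dot V\mathsf L^{-\top}),
$$
where $\mathcal T$ keeps the strict lower triangle and half the diagonal. The map $\mathcal T$ contracts the Hilbert–Schmidt norm. It increases the spectral norm by at most a factor $O(\log n)$ (Kwapień and Pełczyński, 1970).

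Thus $\mu_1-\mu_0=r^{-1/2}Aw'$, where $A$ depends only on $Z_1,\dots,Z_{i-1}$ and satisfies $\|A\|_{\rm HS}\lesssim\delta\sqrt m$ and $\|A\|\lesssim\delta\log n$. By Gaussian concentration, except with probability $n^{-2}$,
$$
\|\mu_1-\mu_0\|\lesssim r^{-1/2}\delta\big(\sqrt m+\log^{3/2}n\big)\lesssim\eta .
$$

*The non-linear part.* Put $H=B_0^\top(V_0')^{-1}B_0-B_1^\top(V_1')^{-1}B_1$. Then $\|H\|\lesssim\delta$ and $\|H\|_{\rm HS}\lesssim\delta\sqrt m$. Consider the quadratic polynomials
$$
x_0=s_0^2=\frac{(1+\delta)\|z\|^2-z^\top B_0^\top(V_0')^{-1}B_0z}r,\qquad x_1=\frac{s_1^2-s_0^2}\delta=1-\frac{\|z\|^2}r+\frac{z^\top Hz}{r\delta}.
$$
Let $\bar x$ be the mean of $x=(x_0,x_1)$. The quadratic forms have matrices of norm $O(1/r)$, so $\|x-\bar x\|_{L^p}\lesssim_pr^{-1/2}$. Moreover, $\bar x_0\le2$ and
$$
|\bar x_1|=|\operatorname{tr}H|/(r\delta)\lesssim(m/r)^{1/2}.
$$
Let $\Pi$ project onto the orthogonal complement of $Z_1,\dots,Z_{i-1}$. Its rank is at least $r/2$. Since $V_j\succeq G$, monotonicity of Schur complements gives $s_j^2\ge\|\Pi z\|^2/r$. Hence $\bar x_0\ge1/2$ and $\bar x_0+\delta\bar x_1\ge1/2$.

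Now $s_1/s_0-1=\delta\Phi(x)$, where
$$
\Phi(x)=\frac{x_1}{\sqrt{x_0}\,\big(\sqrt{x_0}+\sqrt{x_0+\delta x_1}\big)} .
$$
On the ball of radius $1/8$ around $\bar x$, each derivative of $\Phi$ is bounded uniformly in $\delta\le1$. The variable $x$ leaves this ball with probability $O(e^{-cr})$. Also $|\Phi(x)|\le|x_1|/x_0$, which has bounded moments of any fixed order when $r$ is large. The Taylor polynomial $\Phi_J$ of degree $J$ at $\bar x$ therefore satisfies
$$
\|\Phi_J(x)-\Phi(\bar x)\|_{L^4}\lesssim_Jr^{-1/2},\qquad\|\Phi(x)-\Phi_J(x)\|_{L^4}\lesssim_Jr^{-(J+1)/2}.
$$
Take $J=\lceil 8/a\rceil$ and set
$$
a_i=\mu_1-\mu_0+\delta\Phi(\bar x)(\vartheta_i-\mu_0),\qquad p_i(z)=\delta\big(\Phi_J(x)-\Phi(\bar x)\big)(\vartheta_i-\mu_0)^\top z .
$$
The three bounds follow from (B.2), $|\Phi(\bar x)|\le2|\bar x_1|$ and $\delta r^{-1/2}=\eta m^{-1/2}$. ∎

We now construct the drift. Define
$$
Z_i^\dagger=(W_{i,1}+2W_{i,2})/\sqrt5,\qquad\tilde Z_i=\sqrt3\,W_{i,1}-Z_i .
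$$
The vector $Z_i^\dagger$ is standard normal, and $\operatorname{Cov}(Z_i^\dagger,Z_i)=\sqrt{3/5}\,\mathrm{Id}$. The vector $\tilde Z_i\sim\mathcal N(0,2\,\mathrm{Id})$ is independent of the pair $(Z_i,Z_i^\dagger)$.

Apply Lemma C.2 to $p_i/\eta$ with $k=\lceil8/a\rceil+1$. Let $\Delta_i^\dagger$ be the resulting variable, generated from $Z_i^\dagger$ and fresh randomisation. With a further independent standard normal variable $\xi_i^\dagger$, put
$$
\Delta_i=\sqrt3\,a_i^\top W_{i,1}+\big(2C_1^2\eta^2-2\|a_i\|^2\big)^{1/2}\xi_i^\dagger+\eta\Delta_i^\dagger .
$$
On the exceptional event of Lemma B.2, put $\Delta_i=0$.

For every fixed value of the $\zeta$'s, the variable $\Delta_i$ is known at time $(i-1/3)/n$ and satisfies $\|\Delta_i\|_{L^4}\lesssim\eta$. Since $\tau\eta\le\rho$, the choice $D_i=c_2\tau\phi_i\Delta_i$ is admissible in Lemma B.1 when $c_2$ is small.

The first two terms of $\Delta_i$ sum to $a_i^\top Z_i$ plus an $\mathcal N(0,2C_1^2\eta^2)$ variable. Given the past, this variable is independent of $(Z_i,\Delta_i^\dagger)$. Put $C_2^2=2C_1^2+1$, and let the $\xi_i$ be new independent standard normal variables. Off the exceptional event, Lemma C.2 shows that the conditional law of $(Z_i,\Delta_i)$, given the $\zeta$'s and the past, is within $O(n^{-2})$ in total variation of the conditional law of
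$$
\big(Z_i,\ F_i(Z_i)+C_2\eta\xi_i\big).
$$
Here the remainder $o_i$ contributes at most $\|o_i\|_{L^1}/\eta$, because it only shifts a normal law of variance at least $\eta^2$.

Couple the $n$ steps successively. By (B.1), the null mixture is within $O(1/n)$ of the law of
$$
\big(Z_i,\ c_2\tau\phi_i(U_i^*+C_2\eta\xi_i)+\nu\varepsilon_i\big)_{i\le n}.
$$
This is exactly the alternative mixture with the admissible drift given by $D_i=c_2\tau\phi_iC_2\eta\xi_i$. The total variation distance tends to zero, while the signal has order $v^{(3)}$. This completes the proof of Part 2. ∎

## Appendix C. Useful inequalities

We use the Efron–Stein, Gaussian Poincaré and Gaussian concentration inequalities (Boucheron, Lugosi and Massart, 2013), together with two further standard facts.

**(G1)** Consider a $u\times u'$ matrix with independent centred Gaussian rows whose covariances are at most $\mathrm{Id}$. Its norm is at most $C(\sqrt u+\sqrt{u'}+t)$ with probability at least $1-2e^{-t^2}$. If its entries are independent standard normal and $u\ge u'$, all its singular values lie within $\sqrt{u'}+t$ of $\sqrt u$ with probability at least $1-2e^{-t^2/2}$ (see Vershynin, 2018).

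**(G2)** For polynomials of degree at most $J$ in Gaussian variables, the $L^p$ norm is at most $C_{p,J}$ times the $L^2$ norm, in every dimension (Janson, 1997).

**Lemma C.1.** *Let $\mathbf Z\in\mathbb R^{N\times r}$ have independent rows $\mathcal N(\mu_i,A_i)$, with $\|\mu_i\|\vee\|A_i-\mathrm{Id}\|\le\epsilon\le1/2$. Put $\hat\Omega=(N-r-1)(\mathbf Z^\top\mathbf Z)^{-1}$. For fixed $p$ and $N\ge N_0(p)r$, the following hold.*

*(a) The variables $N^{-1/2}\|\mathbf Z\|$ and $N^{1/2}/s_{\min}(\mathbf Z)$ have $L^p$ norms $\lesssim_p1$.*

*(b) We have $\|\mathbb E\hat\Omega-\mathrm{Id}\|\lesssim\epsilon$.*

*(c) For deterministic $U$, we have $\operatorname{Var}\langle\hat\Omega,U\rangle\lesssim\|U\|_{\rm HS}^2/N$.*

*Proof.* (a) The first bound follows from (G1). For a unit vector $x$, the density of $\mathbf Zx$ is at most one. Hence $\mathbb P(\|\mathbf Zx\|\le2t\sqrt N)\le(Ct)^N$. Using a $t^2$-net of the sphere, we obtain, for small $t$ and $N\ge4r$,
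$$
\mathbb P\big(s_{\min}(\mathbf Z)\le t\sqrt N\big)\le(3/t^2)^r(Ct)^N+\mathbb P\big(\|\mathbf Z\|>\sqrt N/t\big)\le(C't)^{N/2}.
$$
Integrating this tail gives the second bound.

(b) Write the rows as $\mu_i+A_i^{1/2}g_i$, and let $\mathbf G$ have the standard normal rows $g_i$. By (G1), $\|\mathbf Z-\mathbf G\|\lesssim\epsilon\sqrt N$ in every fixed $L^p$. The inverse Wishart mean is $(N-r-1)\mathbb E(\mathbf G^\top\mathbf G)^{-1}=\mathrm{Id}$. Now use $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$, part (a) and Hölder's inequality.

(c) For $\lambda\ge0$, the derivative in the direction $\mathbf H$ satisfies
$$
\big\|\partial_{\mathbf H}(\mathbf Z^\top\mathbf Z+\lambda\,\mathrm{Id})^{-1}\big\|_{\rm HS}\le2s_{\min}(\mathbf Z)^{-3}\|\mathbf H\|_{\rm HS}. \tag{C.1}
$$
Apply the Poincaré inequality for $\lambda>0$, use (a), and let $\lambda\downarrow0$. ∎

**Lemma C.2.** *Let $Z,Z^\dagger$ be jointly Gaussian standard vectors with $\operatorname{Cov}(Z^\dagger,Z)=\sqrt{3/5}\,\mathrm{Id}$. Let $p$ be a polynomial of degree at most $J$ with $\|p(Z)\|_{L^2}\le\epsilon\le1$, and let $k\ge2$ be an integer. There is a variable $\Delta$, generated from $Z^\dagger$ and independent randomisation only, such that $\mathbb E\Delta^4\le6$ and*
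$$
d_{\rm TV}\big((Z,\Delta),\ (Z,p(Z)+\xi)\big)\lesssim_{J,k}\epsilon^k .
$$
*Here $\xi$ is standard normal and independent of $(Z,Z^\dagger)$.*

*Proof.* Let $\varphi$ be the standard normal density, and define the Hermite polynomials by $\varphi^{(j)}=(-1)^j\mathrm{He}_j\,\varphi$. Taylor's formula gives
$$
\int\Big|\varphi(x-y)-\varphi(x)\sum_{j<k}\frac{\mathrm{He}_j(x)\,y^j}{j!}\Big|\,\mathrm dx\lesssim_k|y|^k. \tag{C.2}
$$
By Mehler's formula, the operator $h\mapsto\mathbb E[h(Z^\dagger)\mid Z=\cdot\,]$ multiplies the Wiener chaos of order $l$ by $(3/5)^{l/2}$. On polynomials of bounded degree, it therefore has an inverse that is bounded uniformly in the dimension. Together with (G2), this gives polynomials $h_j$ of degree at most $jJ$ such that
$$
\mathbb E[h_j(Z^\dagger)\mid Z]=p(Z)^j,\qquad\|h_j\|_{L^2}\lesssim_{J,k}\epsilon^j,\qquad 1\le j<k .
$$
Define
$$
Q(x,z)=\sum_{1\le j<k}\frac{\mathrm{He}_j(x)h_j(z)}{j!},\qquad\tilde Q=Q\,\mathbf 1\{|Q|\le1/2\}.
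$$
Evaluating at $(\xi,Z^\dagger)$ and using (G2), we get $\mathbb E|Q-\tilde Q|\le2^{k-1}\mathbb E|Q|^k\lesssim\epsilon^k$.

Given $Z^\dagger=z$, draw $\Delta$ from the density
$$
f(x\mid z)=\varphi(x)\Big(1+\tilde Q(x,z)-\int\tilde Q(y,z)\varphi(y)\,\mathrm dy\Big).
$$
This function integrates to one and lies between $0$ and $2\varphi$, which gives the moment bound. Since $\int Q(y,z)\varphi(y)\,\mathrm dy=0$, we have
$$
\mathbb E\int\big|f(x\mid Z^\dagger)-\varphi(x)\big(1+Q(x,Z^\dagger)\big)\big|\,\mathrm dx\le2\,\mathbb E|Q-\tilde Q|\lesssim\epsilon^k .
$$
The conditional expectation of $\varphi(x)(1+Q(x,Z^\dagger))$ given $Z$ is the Taylor sum in (C.2) at $y=p(Z)$. Since $\mathbb E|p(Z)|^k\lesssim\epsilon^k$, the claim follows. ∎
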